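# Senior Rents and the Limits of Moral Discipline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taxpayers who ask what would happen if everyone paid as they do can induce a selfish elite to provide public goods. We ask whether this discipline survives when the elite, which values public goods below rents, can commit each period to the order in which revenue is spent. Morality evolves by an exponential replicator on experienced utility. As the elite becomes patient, average provision vanishes if the ratio of the lowest to the highest degree of morality is below an explicit threshold, and stays positive if it is above. The threshold does not depend on the convex enforcement technology, the speed of selection, or the distribution of morality between its extremes. With quadratic costs, moderate selection, and a population of materialists and one moral type, provision ends in finite time at every positive discount factor. At that population's steady state, private information can restore provision in the one-period game.

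## 1. Introduction

Can moral taxpayers restrain a ruler who chooses which unit of revenue to keep? In the theory of fiscal capacity of Muñoz-Sobrado (2025), each citizen puts weight $\kappa$ on the outcome that would follow if everybody paid what she pays. Spending on public goods then raises compliance, and an elite that prefers rents switches to provision once mean morality reaches a threshold $\bar\kappa$. Cultural transmission sustains morality, with universalizers settling at half of the population. Both conclusions are derived for an elite that divides every unit of revenue in the same proportion.

That restriction is harmless with selfish citizens, who care only about realized revenue. A universalizing citizen, however, also evaluates the budget at a counterfactual level of revenue. The elite can take its rents first and promise everything above a cap to the public good. A citizen who pays more than the average responds to this promise even if revenue never exceeds the cap.

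We let the elite order its claims freely and take account of its effect on culture. Let $k$ and $K$ be the lowest and highest degrees of morality in the population, and call $k/K$ its *moral cohesion*. A unit of public good is worth $\alpha$. A diverted unit is worth $\theta>\alpha$ to the elite and $s<\alpha$ to citizens. Our main result, Theorem 1, shows that in the patient limit the elite provides if

$$\frac kK>\frac{\theta-\alpha}{\theta-s},$$

and does not if the inequality is reversed. This holds for every smooth, strictly convex misreporting cost and every initial distribution with these extremes. The level of morality drops out of the condition. In particular, making the most moral citizens more moral can eliminate provision.

Two further results concern quadratic costs and a population of materialists and one moral type. First, if selection is not too fast, provision ends in finite time at every positive discount factor. The share of universalizers still tends to one half, and revenue tends to what full provision would have raised (Theorem 2). Second, at that steady state, an elite that privately knows the value of public spending can be forced to provide in the one-period game, because it must prove that value. Disclosure then removes provision and leaves revenue unchanged (Proposition 2).

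**Related literature.** The closest work is Muñoz-Sobrado (2025), which combines the fiscal model of Besley (2020) with the preferences of Alger and Weibull (2013). Its cultural analysis has two types, quadratic costs, proportional budgets and a myopic elite, and it mentions a forward-looking elite as an extension. Bowles (2020) proposes that policy makers in Besley's model anticipate their effect on preferences; see also Bisin (2020). Almagro and Andrés-Cerezo (2020) and Belmonte, Teobaldelli and Ticchi (2023) study governments that invest in values. Sarkisian (2017) studies incentive contracts for Homo Moralis agents, and Fosgerau and Weibull (2026) show that moral consumers' response to a tax depends on what they know about the use of its revenue. We know of no earlier analysis of the order of spending under universalization.

Several tools are borrowed. A rents-first budget is the debt contract of Innes (1990), with the elite as creditor. It also recalls the provision points of Bagnoli and Lipman (1989) and the "Washington Monument" tactic of placing popular spending at the margin. That surviving types have equal time-averaged fitness is a classical property of replicators (Hofbauer and Sigmund, 1998). The proof of Theorem 2 adapts the value-loss method of turnpike theory (McKenzie, 1976), and Proposition 2 selects a least-cost separating outcome in the manner of Riley (1979) and Cho and Kreps (1987).

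Section 2 presents the model and Section 3 solves the one-period problem. Section 4 contains the dynamic results. Section 5 discusses their scope and Section 6 concludes. Proofs are in the Appendix.

## 2. Baseline model

An elite taxes a unit mass of citizens, each with income one, at a rate $t\in[0,1]$. A citizen who reports $x\ge0$ pays $tx$ and has net income

$$z_t(x)=1-tx-c\,C(x-1),$$

where $c>0$, $C(0)=C'(0)=0$ and $C''>0$. Revenue $T$ is the average payment.

### 2.1 Budgets and institutions

A unit of revenue spent on the public good is worth $\alpha$ to everyone. A diverted unit yields $\theta=1/(1+\sigma)$ to the elite and $s=\sigma\theta$ to citizens, where $\sigma\in(0,1)$ measures institutional strength. We study the region in which the two sides disagree:

$$s<\alpha<\theta .$$

**Definition 1 (Budget).** A *budget* is a function $\Gamma(y)=\int_0^y g(v)\,dv$, where $g(v)\in[0,1]$ is the share of the $v$-th unit of revenue that goes to the public good. It is *proportional* if $g$ is constant. It is *rents-first with cap $R$* if $\Gamma(y)=(y-R)^+$.

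Realized provision is $G=\Gamma(T)$. The elite receives $\alpha G+\theta(T-G)$. Dividing by $\theta$, we write its payoff as

$$U=T-\beta G,\qquad \beta=1-\alpha/\theta\in(0,1).$$

Citizens value revenue $y$ at $V(y)=sy+(\alpha-s)\Gamma(y)$. All slopes of $V$ lie in $[s,\alpha]$.

### 2.2 Compliance under an arbitrary budget

Morality $\kappa$ has a distribution $F$ whose support has minimum $k$ and maximum $K$, with $0\le k<K\le1$. As in Muñoz-Sobrado (2025), type $\kappa$ takes $T$ as given and maximizes

$$z_t(x)+(1-\kappa)V(T)+\kappa V(tx). \tag{1}$$

Her maximal utility, net of the common term $V(T)$, is

$$D(\kappa)=\max_{x\ge0}\big\{z_t(x)+\kappa[V(tx)-V(T)]\big\}. \tag{2}$$

The bracket acts as pride for a citizen who pays more than the average, and as guilt for one who pays less.

The elite commits to $(t,\Gamma)$ for the current period, and citizens then report. Indifferent citizens are divided among their best replies as the elite prefers.

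For $a\in[0,1]$, let $\Pi_t(a)=\max_{x\ge0}\{z_t(x)+atx\}$. The maximizer is unique and lies in $[0,1]$. Denote the associated payment by $y_t(a)=\Pi_t'(a)$. It is continuous in $(t,a)$ and nondecreasing in $a$, strictly so where it is positive. Define

$$r_t(\kappa)=\frac1{\alpha-s}\int_s^\alpha y_t(\kappa a)\,da .$$

**Lemma 1 (Optimal payments).** *Fix a tax rate and a budget.*

1. *Every optimal payment of type $\kappa$ lies in $[y_t(\kappa s),y_t(\kappa\alpha)]$. It is at most every optimal payment of any higher type.*
2. *$D$ is convex and 1-Lipschitz. For any selection $q(\kappa)$ of optimal payments,*
$$\Delta:=D(K)-D(k)=\int_k^K[V(q(\kappa))-V(T)]\,d\kappa. \tag{3}$$
3. *Under a rents-first budget, the optimal payment is $y_t(\kappa\alpha)$ if $R<r_t(\kappa)$ and $y_t(\kappa s)$ if $R>r_t(\kappa)$. At equality, exactly these two are optimal.*

We call $\Delta$ the *cultural advantage of morality*. Closed forms, but not Theorem 1, use the following specification.

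**Assumption Q.** $C(d)=d^2/2$, $c\ge1$ and $K\alpha<1-c/2$.

The bound on $c$ keeps the constraint $x\ge0$ from binding. The bound on $K$ is Assumption 1 of Muñoz-Sobrado (2025). With $\tau=t^2/c\le 1$, we then have, for $a\le K\alpha$,

$$y_t(a)=t-\tau(1-a),\qquad \hat T(a):=\max_t y_t(a)=\frac{c}{4(1-a)}.$$

## 3. The static framework

Under Assumption Q and proportional budgets, the elite spends all revenue on the public good if mean morality exceeds

$$\bar\kappa=\frac{\theta-\alpha}{\alpha(\theta-s)},$$

and none if it is lower (Muñoz-Sobrado, 2025, Proposition 3.1 and Appendix D). The order of spending changes this condition even in a single period.

**Proposition 1 (One-period allocation).** *Let Assumption Q hold. Suppose a share $\mu\in(0,1)$ of citizens has morality $K$ and the rest have morality $0$. Put $A=K\alpha$ and $\bar\mu=(\alpha+s)/(2\alpha)$. The elite's maximal payoff is*

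$$M(\mu)=\hat T\big(A[\mu-\beta(\mu-\bar\mu)^+]\big).$$

*Every optimum has $T=y_t(\mu A)$ and $G=\tau A(\mu-\bar\mu)^+$. One optimal budget is rents-first with cap $y_t(A\min\{\mu,\bar\mu\})$, and under it $\Delta=\tau A^2(\tfrac12-\mu)$.*

Citizens pay exactly as they would under full provision. The elite actually provides only if universalizers exceed the supermajority $\bar\mu>1/2$, however moral each of them is. Under the stated budget, provision occurs only when $\Delta<0$, that is, when selection works against morality.

## 4. Dynamics and moral cohesion

### 4.1 Environment and timing

The game is played in periods $n=0,1,\dots$, and citizens universalize their current report. Types spread according to experienced utility:

$$F_{n+1}(d\kappa)=\frac{e^{\eta D_n(\kappa)}F_n(d\kappa)}{\int e^{\eta D_n}\,dF_n},\qquad \eta>0. \tag{4}$$

This is the exponential version of the replicator in Muñoz-Sobrado (2025), and with two types it satisfies that paper's sign restriction on revision protocols. It preserves the support of $F_0$.

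A *plan* is a sequence of tax rates, budgets and best replies consistent with (4). Write $\langle X\rangle=(1-\delta)\sum_n\delta^nX_n$, where $\delta\in(0,1)$. The elite chooses a plan to maximize $\langle U\rangle$. It may, for example, cultivate morality in some periods and exploit it in others. Optimal plans exist (Appendix A.5).

### 4.2 The long-run fiscal frontier

Define two averages of Laffer curves,

$$Y_0(t)=\frac{1}{K\alpha-ks}\int_{ks}^{K\alpha}y_t(a)\,da,\qquad Y_1(t)=\frac{1}{\alpha(K-k)}\int_{k\alpha}^{K\alpha}y_t(a)\,da,$$

and let

$$\chi=\frac{k(\alpha-s)}{K\alpha-ks},\qquad Q(t)=Y_1(t)-r_t(k).$$

Splitting the first integral at $k\alpha$ gives

$$Y_0=Y_1-\chi Q. \tag{5}$$

**Lemma 2 (Revenue and cultural advantage).** *For every distribution on $[k,K]$, every policy and all best replies,*

$$\Delta\le(K\alpha-ks)\,[Y_0(t)+\chi G-T], \tag{6}$$

$$\Delta\le\alpha(K-k)\,[Y_1(t)-T]. \tag{7}$$

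*Moreover, for every such distribution and every $t$:*

1. *some rents-first budget yields $G=0$ and equality in (6);*
2. *the rents-first budget with cap $r_t(k)$ yields $G=T-r_t(k)$ and equality in (7).*

The bounds do not involve the current distribution, and they can be attained whatever it is. They become long-run constraints because no policy can favor either extreme type on average.

**Lemma 3 (No lasting advantage).** *For fixed $F_0$ and $\eta$, the supremum of $|\langle\Delta\rangle|$ over all plans tends to zero as $\delta\to1$.*

A state that provides nothing can therefore sustain revenue $Y_0$ and no more. Each unit of provision sustains at most $\chi$ further units, up to the ceiling $Y_1$.

### 4.3 The cohesion threshold

**Theorem 1 (Long-run provision).** *Fix $c$, $C$, $\eta$ and $F_0$ as above, and let*

$$\rho^*=\frac{\theta-\alpha}{\theta-s}=\alpha\bar\kappa .$$

*Choose any optimal plan for each $\delta$, and let $\delta\to1$.*

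1. ***Divided society.*** *If $k/K<\rho^*$, then $\langle G\rangle\to0$ and $\langle T\rangle\to\max_tY_0(t)$.*
2. ***Cohesive society.*** *If $k/K>\rho^*$, then $\langle U\rangle\to\max_t[Y_1(t)-\beta Q(t)]$. With $\mathcal T$ the set of maximizers,*
$$\liminf\,\langle G\rangle\ \ge\ \min_{t\in\mathcal T}Q(t)\ >\ 0 .$$
*If $\mathcal T=\{t^*\}$, then $\langle G\rangle\to Q(t^*)$ and $\langle T\rangle\to Y_1(t^*)$.*

*In both cases, a constant tax rate and rents-first budgets attain the limiting payoff.*

The threshold reflects a trade between revenue and culture. Start from a cap equal to realized revenue, so that nothing is provided. Raising both by one unit lowers the pride of the most moral citizens by $K\alpha$, and raises the guilt of the least moral by only $ks$. Morality loses ground, so the extra revenue cannot last. The elite can offset this by delivering public goods, since each unit delivered adds $k(\alpha-s)$ to the guilt of those who pay least. A unit of provision thus buys $\chi$ units of lasting revenue at a cost of $\beta$. The inequality $\chi>\beta$ is equivalent to $k/K>\rho^*$.

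Under Assumption Q, $y_t$ is affine in $a$, and substitution gives closed forms.

**Corollary 1 (Quadratic costs).** *Let Assumption Q hold. In a divided society, $\langle T\rangle\to\hat T\big((K\alpha+ks)/2\big)$. In a cohesive society,*

$$\langle G\rangle\to\frac{c\,(K\alpha-ks)}{8(1-e)^2},\qquad\text{where } e=\frac{\alpha(K+k)-\beta(K\alpha-ks)}2 .$$

Limiting provision therefore jumps to zero as cohesion falls through $\rho^*$.

The ranking of two societies can also reverse. Take quadratic costs with $c=1$, $\sigma=1/4$ and $\alpha=0.65$, so that $\bar\kappa\approx0.385$ and $\rho^*=1/4$. The share of revenue spent on the public good is as follows.

| Initial morality | Proportional budgets, any $\delta$ | Arbitrary budgets, $\delta\to1$ |
|---|---|---|
| Uniform on $[0.15,\,0.75]$ | 100% | 0 |
| Uniform on $[0.15,\,0.30]$ | 0 | about 9.3% |

Under any proportional policy, $D$ is a quadratic centered at mean morality. A symmetric distribution therefore keeps its mean, and the static threshold $\bar\kappa$ applies in every period. The last column follows from Theorem 1 and Corollary 1.

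### 4.4 Robustness and extensions

**Impatient elites.** With materialists and one moral type, the loss of discipline does not require patience.

**Theorem 2 (Provision ends).** *Let Assumption Q hold and let $\eta\le4$. Suppose the types are $0$ and $K$, with a share $\mu_0\in(0,1)$ of type $K$. For every $\delta\in(0,1)$ and every optimal plan, $\mu_n\to1/2$, $T_n\to\hat T(K\alpha/2)$, and $G_n=0$ for all but finitely many $n$. If $\mu_0\ge1/2$, then*

$$\sum_{n=0}^\infty G_n\le\frac{1}{\eta\beta K\alpha}\,\log\frac{\mu_0}{1-\mu_0}.$$

The sum is undiscounted, and its bound does not depend on $\delta$. The limiting population and revenue are those of the full-provision steady state of Muñoz-Sobrado (2025). A society that starts at $\mu_0=1/2$ never receives any public good.

**Private information.** Now take $\mu=1/2$ and consider one period in which the elite privately observes $\alpha\in\{\alpha^L,\alpha^H\}$. Both values have positive probability, and $0<\alpha^L<s<\alpha^H<\theta$. Citizens observe $(t,\Gamma)$ and evaluate (1) at their posterior mean. Let $T_0=\hat T(Ks/2)$ and $T_1=\hat T(K\alpha^H/2)$.

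We use the Intuitive Criterion of Cho and Kreps (1987). With two types, it rejects an equilibrium if some unused policy is strictly worse for one type under all beliefs and best replies, and strictly better for the other under all best replies to the belief that it is that other type.

**Proposition 2 (Provision as a signal).** *Let Assumption Q hold at $\alpha^H$, and suppose $\alpha^LT_1<\theta T_0$. A perfect Bayesian equilibrium satisfying the Intuitive Criterion exists. In every such equilibrium, the low type raises $T_0$ and provides nothing, while the high type raises $T_1$ and provides*

$$G^\dagger=\frac{\theta\,(T_1-T_0)}{\theta-\alpha^L}>0 .$$

*If $\alpha$ is public, revenues are the same and provision is zero in both states.*

The hypothesis $\alpha^LT_1<\theta T_0$ is the upper bound $\kappa<\kappa^L_{\max}$ on the separating region in Muñoz-Sobrado (2025), evaluated at mean morality $K/2$. That paper's lower bound $\kappa^H_{\min}$ disappears, because the elite can now signal with a small amount of provision and still obtain the full compliance response.

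## 5. Discussion

**Relation to proportional budgets.** A proportional budget ties the marginal use of revenue to its average use. Universalization responds to what the budget promises near a citizen's own payment, whereas the elite bears only the cost of what it delivers. Once the two are separated, mean morality no longer determines provision. A rule requiring proportional sharing can then matter greatly. In the setting of Theorem 2, with $\mu_0=1/2$ and $K/2>\bar\kappa$, it moves provision from zero to all of revenue without changing anyone's tax payment.

**Scope.** We retain four features of the original model: commitment within the period, deterministic revenue, selection on experienced utility, and the preference (1). An alternative form of universalization has the citizen imagine that a fraction $\kappa$ of others copy her (see Alger and Laslier, 2022). It agrees with (1) under proportional budgets but not in general, and our results do not cover it. Theorem 1 is a limit statement, and the patience it requires may be large when the extreme types are rare. It makes no claim at $k/K=\rho^*$.

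## 6. Conclusion

When the elite controls the order of spending, morality can sustain fiscal capacity without sustaining public goods. Whether a patient elite provides depends on how moral the least moral citizens are relative to the most moral. High compliance is therefore not, by itself, evidence that citizens restrain their rulers.

**Directions for future research.** Revenue shocks would sometimes force the elite to honor its promises above the cap, and so might restore some provision. A second open problem is to characterize optimal plans at a fixed discount factor when $k>0$.

## Appendix A. Proofs

We drop the subscript $t$ when the rate is fixed.

### A.1 Proof of Lemma 1

The function $z(x)+\kappa V(tx)$ is the strictly concave function $z(x)+\kappa stx$ plus a nondecreasing one. It is also $z(x)+\kappa\alpha tx$ plus a nonincreasing one. Its maximizers therefore exist and lie between those of the two concave functions. If payments $y$ and $y'$ are optimal for $\kappa<\kappa'$, adding the two optimality conditions gives $(\kappa'-\kappa)[V(y')-V(y)]\ge0$. Since $V$ is strictly increasing, $y'\ge y$. This proves part 1.

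By (2), $D$ is a maximum of affine functions of $\kappa$, and $V(q(\kappa))-V(T)\in[-1,1]$ is a subgradient. This proves part 2.

Under a rents-first budget,

$$z(x)+\kappa V(tx)=\max\{z(x)+\kappa stx,\ \ z(x)+\kappa\alpha tx-\kappa(\alpha-s)R\}.$$

The maximum of the second branch exceeds that of the first by $\kappa(\alpha-s)[r(\kappa)-R]$. This proves part 3 for $\kappa>0$. For $\kappa=0$ the two payments coincide. ∎

### A.2 Proof of Lemma 2

**1. The bounds.** The largest optimal payment $y$ of type $K$ is at least every payment made, so $y\ge T$. Hence $V(y)-V(T)\le\alpha(y-T)$, and

$$D(K)\le\Pi(K\alpha)-K\alpha T. \tag{8}$$

Since $V(y)\ge sy$ for all $y$ and $V(T)=sT+(\alpha-s)G$, every type satisfies

$$D(\kappa)\ge\Pi(\kappa s)-\kappa sT-\kappa(\alpha-s)G. \tag{9}$$

Subtracting (9) at $\kappa=k$ from (8) gives (6).

For (7), suppose first that $T\ge y(k\alpha)$. Paying $y(k\alpha)$ then gives type $k$ at least $\Pi(k\alpha)-k\alpha T$ in (2), and subtracting this from (8) gives (7). If instead $T<y(k\alpha)$, then for all $\kappa\in[k,K]$,

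$$V(q(\kappa))-V(T)\le V(y(\kappa\alpha))-V(T)\le\alpha[y(\kappa\alpha)-T].$$

Integrating and using (3) gives (7).

**2. Equality in (6).** By Lemma 1(3), the revenues attainable under cap $R$ form an interval. Its lower end is

$$\int\Big(y(\kappa s)+[y(\kappa\alpha)-y(\kappa s)]\,\mathbf 1\{R<r(\kappa)\}\Big)\,dF,$$

and its upper end is the same integral with a weak inequality. These are respectively lower and upper semicontinuous in $R$. Kakutani's theorem on $[0,1]$ gives a cap and best replies with $T=R$, so that $G=0$.

The function $r$ is nondecreasing. If $R<r(k)$, each type pays $y(\kappa\alpha)$, and so $T\ge y(k\alpha)\ge r(k)>R$. If $R>r(K)$, each type pays $y(\kappa s)$, and so $T\le y(Ks)\le r(K)<R$. Both contradict $T=R$. Thus $r(k)\le R\le r(K)$, which gives $D(K)=\Pi(K\alpha)-K\alpha T$ and $D(k)=\Pi(ks)-ksT$. This is equality in (6).

**3. Equality in (7).** Under cap $r(k)$, let each type pay $y(\kappa\alpha)$, which is optimal by Lemma 1(3). All payments are at least $r(k)$. Therefore $G=T-r(k)$ and $D(\kappa)=\Pi(\kappa\alpha)-\kappa\alpha T$, which gives equality in (7). ∎

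### A.3 Proof of Proposition 1

Since $y_t$ is affine, Lemma 1(1) gives $T\le y_t(\mu A)$. Combining (8) with (9) at $\kappa=K$ gives $T-G\le r_t(K)=y_t(\bar\mu A)$. Also $T-G\le T$. Hence

$$U=(1-\beta)T+\beta(T-G)\le(1-\beta)\,y_t(\mu A)+\beta\, y_t(A\min\{\mu,\bar\mu\}).$$

The right-hand side is $y_t\big(A[\mu-\beta(\mu-\bar\mu)^+]\big)$, whose maximum over $t$ is $M(\mu)$. Equality requires the stated values of $T$ and $G$.

The stated cap is at most $r_t(K)$, so type $K$ is willing to pay $y_t(A)$, and this attains the bound. The cap is also at most $T$, so

$$\Delta=\Pi_t(A)-AT-\Pi_t(0)=A[y_t(A/2)-y_t(\mu A)]=\tau A^2(\tfrac12-\mu).\qquad∎$$

### A.4 Proof of Lemma 3

Let $\Lambda_n=\sum_{j<n}D_j$ and $L_n=\Lambda_n(K)-\Lambda_n(k)=\sum_{j<n}\Delta_j$. The function $\Lambda_n$ is convex and $n$-Lipschitz, and $F_n$ is proportional to $e^{\eta\Lambda_n}F_0$. Fix $\varepsilon\in(0,K-k)$.

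Suppose $L_n\ge\varepsilon n$. By convexity and $K-k\le1$, we have $\Lambda_n(\kappa)\le\Lambda_n(K)-\varepsilon^2n$ for $\kappa\le K-\varepsilon$. By the Lipschitz bound, $\Lambda_n(\kappa)\ge\Lambda_n(K)-\varepsilon^2n/2$ for $\kappa\ge K-\varepsilon^2/2$. Therefore

$$F_n([k,K-\varepsilon])\le\frac{e^{-\eta\varepsilon^2n/2}}{F_0([K-\varepsilon^2/2,K])}.$$

The denominator is positive because $K$ is in the support of $F_0$. The bound is thus at most $\varepsilon$ for all $n\ge N$, where $N$ does not depend on the plan.

For such $n$ and any $\kappa\le K-\varepsilon$, a mass of at least $1-\varepsilon$ pays $q_n(\kappa)$ or more, by Lemma 1(1). So $T_n\ge q_n(\kappa)-\varepsilon$. The integrand in (3) is then at most $\varepsilon$ on $[k,K-\varepsilon]$ and at most 1 elsewhere. Hence $\Delta_n\le2\varepsilon$.

Suppose instead that $L_n\le-\varepsilon n$. The same estimates at the endpoint $k$ give $F_n([k+\varepsilon,K])\le\varepsilon$ for $n\ge N$, after enlarging $N$. Then $T_n\le q_n(\kappa)+\varepsilon$ for $\kappa\ge k+\varepsilon$, and $\Delta_n\ge-2\varepsilon$.

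Since $|\Delta_n|\le1$ always, induction gives $|L_n|\le2\varepsilon n+N+1$ for all $n$. Summing by parts,

$$|\langle\Delta\rangle|=(1-\delta)^2\Big|\sum_n\delta^nL_{n+1}\Big|\le2\varepsilon+(1-\delta)(N+1).$$

Let $\delta\to1$ and then $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 1

**1. Existence.** A period is described by a tax rate, a budget restricted to $[0,1]$, and a joint distribution of types and reports on $[k,K]\times[0,1]$. These range over a compact set, with the uniform topology on budgets and the weak topology on distributions. Revenue, provision, $D$ and the update (4) are continuous on this set. The best-reply condition says that the average shortfall from (2) is zero, so it is closed. Plans therefore form a nonempty compact set in the product topology, on which $\langle U\rangle$ is continuous.

**2. Constraints.** Define

$$\xi_0=\langle Y_0(t)\rangle+\chi\langle G\rangle-\langle T\rangle,\qquad \xi_1=\langle Y_1(t)\rangle-\langle T\rangle .$$

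By Lemmas 2 and 3, $\xi_0\ge-o(1)$ and $\xi_1\ge-o(1)$, uniformly over plans. Direct calculation gives

$$\chi-\beta=\frac{\alpha\,[k(\theta-s)-K(\theta-\alpha)]}{\theta\,(K\alpha-ks)},$$

which has the sign of $k/K-\rho^*$.

**3. Divided society.** Here $\chi<\beta$, and

$$\langle U\rangle=\langle Y_0(t)\rangle-(\beta-\chi)\langle G\rangle-\xi_0 .$$

Fix a maximizer of $Y_0$ and use the budget of Lemma 2(1) in every period. Then $U_n=\max Y_0-\Delta_n/(K\alpha-ks)$, so this plan's payoff tends to $\max Y_0$ by Lemma 3. An optimal plan does at least as well. The display then forces $\langle G\rangle\to0$ and $\langle U\rangle\to\max Y_0$, and hence $\langle T\rangle\to\max Y_0$.

**4. Cohesive society.** Here $\omega=\beta/\chi\in(0,1)$. By (5), $\Psi:=Y_1-\beta Q=\omega Y_0+(1-\omega)Y_1$, and therefore

$$\langle U\rangle=\langle\Psi(t)\rangle-\omega\xi_0-(1-\omega)\xi_1 .$$

Fix $t\in\mathcal T$ and use the cap $r_t(k)$ in every period. By Lemmas 2(2) and 3, this plan has $\langle T\rangle\to Y_1(t)$ and $\langle G\rangle\to Q(t)$, so its payoff tends to $\max\Psi$.

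Along optimal plans, the display therefore forces $\xi_0\to0$, $\xi_1\to0$ and $\langle\Psi(t)\rangle\to\max\Psi$. By (5), $\xi_0-\xi_1=\chi[\langle G\rangle-\langle Q(t)\rangle]$, so $\langle G\rangle-\langle Q(t)\rangle\to0$. Since $\Psi$ is continuous on $[0,1]$, the discounted frequency of tax rates outside any neighborhood of $\mathcal T$ tends to zero. Continuity of $Q$ and $Y_1$ gives the stated limits.

It remains to show that $Q>0$ on the compact set $\mathcal T$. Small positive rates raise positive payments, so $\max\Psi>0$. At $t\in\mathcal T$ we thus have $y_t(K\alpha)>0$, and $y_t$ is strictly increasing near $K\alpha$. Hence $Y_1(t)>y_t(k\alpha)\ge r_t(k)$. ∎

### A.6 Proof of Theorem 2

Put $A=K\alpha$, $S=Ks$, $T^*=\hat T(A/2)$ and $\lambda=1/(\eta A)$. Let $\ell=\log[\mu/(1-\mu)]$. Then $\ell_{n+1}=\ell_n+\eta\Delta_n$ and $|\mu-\frac12|\le|\ell|/4$. Fix an optimal plan and let

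$$W_n=\sum_{j\ge0}\delta^j(U_{n+j}-T^*).$$

**1. A lower bound.** Let $m(\ell)=M(\mu)-T^*$. This function is bounded, continuous and strictly increasing, with $m(0)=0$. By Proposition 1, $U_n-T^*\le m(\ell_n)$.

The policy of Proposition 1 moves the state to $f(\ell)=\ell+\eta\tau A^2(\frac12-\mu)$. The map $f$ is continuous and $f(0)=0$. Since $0<\eta\tau A^2<4$, the point $f(\ell)$ lies strictly between $0$ and $\ell$ when $\ell\ne0$. Repeating this policy yields

$$\underline W(\ell)=\sum_{j\ge0}\delta^jm(f^j(\ell)),$$

which is continuous and has the sign of $\ell$. Optimality and $\delta>0$ give $W_n\ge\underline W(\ell_n)$ for all $n$.

**2. An upper bound.** Inequality (6) with $k=0$ gives

$$T_n\le T^*+\lambda(\ell_n-\ell_{n+1}). \tag{10}$$

Also $T_n\le y_{t_n}(\mu_nA)\le T^*+A\ell_n^+/4\le T^*+\lambda\ell_n^+$. Using (10) when $\ell_{n+1}\ge0$ and this bound otherwise, we get $T_n\le T^*+\lambda(\ell_n^+-\ell_{n+1}^+)$. Discounted summation gives $W_n\le\lambda\ell_n^+$.

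Moreover, $\ell_n<0$ implies $W_n<0$. Indeed, if $\ell_{n+1}\le0$, then $U_n<T^*$ and $W_{n+1}\le0$. If $\ell_{n+1}>0$, then (10) gives $W_n\le\lambda\ell_n-(1-\delta)\lambda\ell_{n+1}<0$.

**3. Convergence if $\ell_N\ge0$ for some $N$.** Whenever $\ell_n\ge0$,

$$\delta W_{n+1}\ge\underline W(\ell_n)-m(\ell_n)=\delta\,\underline W(f(\ell_n))\ge0,$$

so $\ell_{n+1}\ge0$ by step 2. Thus $\ell_n\ge0$ for all $n\ge N$. For these $n$, we have $W_n\ge m(\ell_n)\ge0$, and $\Phi_n=\lambda\ell_n-W_n$ lies in $[0,\lambda\ell_n]$. By (10),

$$\begin{aligned}\Phi_n-\Phi_{n+1}&=\lambda(\ell_n-\ell_{n+1})-(U_n-T^*)+(1-\delta)W_{n+1}\\&\ge\beta G_n+(1-\delta)\,m(\ell_{n+1}).\end{aligned}$$

Summing shows that $\ell_n\to0$ and $\beta\sum_{n\ge N}G_n\le\lambda\ell_N$. With $N=0$, this is the bound in the theorem.

**4. Convergence if $\ell_n<0$ for all $n$.** If $\mu A\le S/2$, then $T\le y_t(S/2)\le y_t(S)$. Evaluating (2) at the payment $y_t(S)$ gives $\Delta\ge S[y_t(S/2)-T]\ge0$. Since $\ell_n$ moves by at most $\eta$ per period, it is bounded below.

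For $\ell<0$, we have $(1-\delta)\underline W(\ell)\ge(1-\delta)m(\ell)+\delta m(f(\ell))$. Therefore

$$\delta(W_{n+1}-W_n)=(1-\delta)W_n-(U_n-T^*)\ge\delta\,[m(f(\ell_n))-m(\ell_n)].$$

The bracket is a continuous function of $\ell_n$ that is positive on $(-\infty,0)$. Because $W_n$ is bounded, the bracket tends to zero. Hence $\ell_n\to0$.

**5. Limits.** In either case, $\Delta_n\to0$. Steps 1 and 2 give $W_n\to0$, and so $U_n\to T^*$. Now

$$U_n\le T_n\le y_{t_n}(A/2)+o(1)\le T^*+o(1).$$

Thus $T_n\to T^*$, and $t_n$ converges to the unique maximizer $t^*>0$ of $y_t(A/2)$.

**6. Provision stops.** The quantity $S[y_{t_n}(S/2)-T_n]$ tends to $S(t^*)^2(S-A)/(2c)<0$. For large $n$ it is below $\Delta_n$, which means that

$$D_n(K)>\Pi_{t_n}(S)-ST_n. \tag{11}$$

Fix such an $n$ and replace $\Gamma_n$ by the budget $(\Gamma_n-G_n)^+$. For payments $y\ge T_n$, the difference $V(y)-V(T_n)$ is unchanged. For $y\le T_n$, it is at most $s(y-T_n)$ under either budget, so by (11) these payments are not optimal for type $K$ under either.

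Best replies, revenue and $\Delta_n$ are therefore unchanged, and the rest of the plan remains feasible. Provision in period $n$ falls to zero, which raises $U_n$ by $\beta G_n$. Optimality forces $G_n=0$. ∎

### A.7 Proof of Proposition 2

Type $j\in\{L,H\}$ receives $u^j(T,G)=\theta T-(\theta-\alpha^j)G$, which is increasing in $T$ along any budget. At posterior mean $p$, the slopes of $V$ lie between $s$ and $p$. The argument for Lemma 1(1) then gives $T\le\hat T(K\max\{s,p\}/2)$. Thus $T\le T_1$, with equality only if $p=\alpha^H$, and $T\le T_0$ if $p=\alpha^L$. Either type can secure $(T_0,0)$ with $\Gamma=0$. Together with Proposition 1, these facts prove the claim about public information.

For $T\le T_1$ and $(T,G)\ne(T_1,\gamma)$,

$$u^H(T,G)\ge u^H(T_1,\gamma)\quad\Longrightarrow\quad u^L(T,G)>u^L(T_1,\gamma). \tag{12}$$

Indeed, the hypothesis forces $G<\gamma$, and the low type's gain exceeds the high type's by $(\alpha^H-\alpha^L)(\gamma-G)$.

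For $\gamma\in[0,T_1]$, let $P(\gamma)$ be the rents-first policy with the Laffer rate for $T_1$ and cap $T_1-\gamma$. At $p=\alpha^H$ this cap is below $r_t(K)$, so the unique outcome is $(T_1,\gamma)$. The condition $\alpha^LT_1<\theta T_0$ is equivalent to $G^\dagger<T_1$.

**Uniqueness.** The low type's equilibrium payoff lies in $[\theta T_0,\theta T_1]$, so it equals $u^L(T_1,\gamma)$ for some $\gamma\in[0,G^\dagger]$. For $\gamma'\in(\gamma,T_1]$, the policy $P(\gamma')$ gives the low type strictly less under every belief. By the Intuitive Criterion, or by Bayes' rule if the policy is used, the high type earns at least $u^H(T_1,\gamma')$. Letting $\gamma'\downarrow\gamma$, it earns at least $u^H(T_1,\gamma)$.

The low type can copy any policy of the high type. By (12), the high type's outcome must therefore be $(T_1,\gamma)$. This requires $p=\alpha^H$, so the types separate. The low type's outcome is then $(T_0,0)$, and $\gamma=G^\dagger$.

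**Existence.** Let the low type choose $\Gamma=0$ at its Laffer rate, and let the high type choose $P(G^\dagger)$. Assign $p=\alpha^L$ to all other policies, which then pay at most $\theta T_0$. Since $u^H(T_1,G^\dagger)>u^L(T_1,G^\dagger)=\theta T_0$, neither type gains by deviating. By (12), any deviation that could benefit the high type could also benefit the low type. No deviation benefits the low type once it is recognized. The equilibrium therefore satisfies the Intuitive Criterion. ∎
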